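# The Smallest Dimension for Compressed Least Squares with Sparse Regressors under Balanced Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how far a compressed least squares (LS) algorithm can reduce the dimension of a continuous-time linear stochastic regression model. The parameter in $\mathbb R^m$ is $p$-sparse, and the regressors are generated in open loop and are $3p$-sparse at all times. A $d$-dimensional linear statistic has efficiency at least $\rho$ if it carries, in every $p$-sparse direction, a fraction $\rho$ of the Fisher information of an uncompressed white experiment with the same energy. Suppose that the excitation is balanced, meaning that the eigenvalues of the regressor correlation matrix are at most $\kappa m/d$. For fixed $\kappa>1$ and $\rho\in[\kappa/(\kappa+2),1)$, it is proved that efficiency $\rho$ requires
$$d\ge(1-o(1))\frac{\sqrt\rho}{3(1-\rho)}\cdot\frac{m}{\sqrt p},\qquad p\to\infty .$$
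For $m\ge p^{10}$, the compressed LS algorithm attains this bound, including the constant, on regressors built from graphs of large girth. On the same regressors it is strongly consistent under suitable decreasing sampling intervals. Without balanced excitation, a weaker lower bound of order $m(\log p)^2/p$ is obtained.

**Keywords** Compressed least squares, continuous-time model, Fisher information, girth, lower bound, sampling data, sparse regressors.

## 1 Introduction

The cost of recursive identification grows with the number of unknown coefficients. When few of them are nonzero, it is attractive to run the recursion in a space of low dimension and to reconstruct the parameter afterwards. This idea was used for adaptive filters in [1, 2], and it was analyzed for distributed least mean squares and LS algorithms in [3, 4].

Xie, Zhang, Wang and Gan [5] brought the method to continuous-time models observed through samples. Their parameter is $p$-sparse, their sampled regressors are $3p$-sparse, and their $d\times m$ sensing matrix has the restricted isometry property (RIP). Under a compressed excitation condition, they bound the error by a multiple of the restricted isometry constant. Since the RIP allows $d$ of order $p\log(m/p)$, two questions arise. How small can $d$ be if the compressed estimate is to remain informative about every sparse parameter? Can the error tend to zero at that dimension?

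For white regressors, compression leaves a fraction of about $d/m$ of the information. This is known as noise folding, see [6, 7]. Correlated regressors can do better, because their energy can lie in a subspace. For $3p$-sparse regressors, an eigenvalue count gives only a lower bound of order $m/p$ on $d$.

Related questions have been studied for sparse measurement matrices. Lower bounds on the column sparsity of RIP matrices were proved in [8, 9]. Guruswami, Manohar and Mosheiff [10] constructed approximate null vectors on trees in sparse random matrices. In [11], which is closest to our method, they used test vectors $\exp(-tA^{\mathrm T}A)e_j$ to obtain a logarithmic lower bound on the row sparsity of rank-deficient RIP matrices. The bounds in [8, 9, 11] are stated for two-sided isometries, whereas estimation needs only the lower inequality. Girth conditions were used for $\ell_1$ recovery in [12, 13]. To our knowledge, the optimal relation between rank and information for sparse regressors has not been determined.

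The contributions of this paper are the following.

1) For open-loop regressors that are sparse at all times, we prove a lower bound on $d$ that covers every sensing matrix, every deterministic sampling schedule and every reconstruction from the compressed estimate. Under balanced excitation with constant $\kappa>1$, efficiency $\rho\ge\kappa/(\kappa+2)$ requires asymptotically $d\ge\sqrt\rho\,m/(3(1-\rho)\sqrt p)$.

2) For $m\ge p^{10}$, we construct Lipschitz regressors and a sensing matrix for which the algorithm of [5] attains this constant. With nonincreasing sampling intervals that satisfy the summability conditions of [5], its error on this example tends to zero almost surely. The sensing matrix has orthonormal rows in place of the RIP.

3) Without balanced excitation, we show that any fixed efficiency still requires $d$ of order at least $m(\log p)^2/p$. We do not know whether the order $m/\sqrt p$ remains optimal in this generality.

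Section 2 gives the preliminaries and the model. Section 3 recalls the algorithm and defines efficiency. The lower bounds are proved in Section 4 and the matching example is given in Section 5. Section 6 concludes the paper.

## 2 Problem Formulation

### 2.1 Some Preliminaries

#### 2.1.1 Matrix Theory

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e_j$ for the coordinate vectors, and $|Y|$ for the entrywise absolute value of a matrix. Inequalities between symmetric matrices refer to the semidefinite order, and logarithms are natural. A vector is $p$-sparse if at most $p$ of its entries are nonzero. For a symmetric matrix $J$, let
$$\alpha_p(J)=\min\{x^{\mathrm T}Jx:\ \|x\|=1,\ x\text{ is }p\text{-sparse}\}.$$
Throughout, $p\ge2$. The following lemma uses Maurey's empirical method, in the manner of the transfer principle of [14].

**Lemma 2.1** *Let $H\in\mathbb R^{m\times m}$ be symmetric with $\alpha_p(H)\ge0$, and let $b_j=\sqrt{H_{jj}}$. Then every $Y\in\mathbb R^{m\times m}$ satisfies*
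$$0\le\operatorname{tr}H-2\operatorname{tr}(HY)+\frac{p-2}{p-1}\operatorname{tr}(Y^{\mathrm T}HY)+\frac{\||Y|^{\mathrm T}b\|^2}{p-1}.\tag{1}$$

*Proof* Replacing $H$ by $H+\varepsilon I$ and letting $\varepsilon\downarrow0$, we may assume that all $b_i>0$. Fix $j$, and put $y=Ye_j$ and $\ell=\sum_ib_i|y_i|$. Let $X$ equal $\operatorname{sgn}(y_i)\ell e_i/b_i$ with probability $b_i|y_i|/\ell$, with $X=0$ if $y=0$. Then $\mathbb EX=y$ and $X^{\mathrm T}HX=\ell^2$.

Let $\widehat y$ be the average of $p-1$ independent copies of $X$. Since $e_j-\widehat y$ is $p$-sparse,
$$0\le\mathbb E(e_j-\widehat y)^{\mathrm T}H(e_j-\widehat y)=H_{jj}-2(Hy)_j+\frac{p-2}{p-1}y^{\mathrm T}Hy+\frac{\ell^2}{p-1}.$$
Summing over $j$ gives (1). ∎

#### 2.1.2 Random Matrices and Graphs

**Lemma 2.2** (see [15]) *Let $X_j$ be finitely many independent random $n\times n$ matrices with $0\le X_j\le I$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\sum_j\mathbb EX_j$. For $0<\varepsilon<1$, all eigenvalues of $\sum_jX_j$ lie in $[(1-\varepsilon)\mu_-,(1+\varepsilon)\mu_+]$ with probability at least $1-2n\exp(-\varepsilon^2\mu_-/3)$.*

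The girth of a graph is the length of its shortest cycle. The next lemma describes the graph $D(9,q)$ of Lazebnik and Ustimenko.

**Lemma 2.3** (see [16]) *For each prime power $q$, there is a bipartite graph of girth at least $14$ on two copies of $\mathbb F_q^9$ in which each vertex has exactly one neighbor with any prescribed first coordinate.*

### 2.2 Continuous-Time Stochastic Regression Model

We consider the model
$$o_t=\int_0^t\theta^{\mathrm T}\varphi_u\,du+n_t,\qquad t\ge0,\tag{2}$$
where $\theta\in\mathbb R^m$ is $p$-sparse and $n_t$ is a standard Wiener process. The regressor $\varphi_t$ is deterministic, locally square integrable and $s$-sparse for every $t$. Random regressors independent of the noise are covered by conditioning. The sparsity level of [5] is $s=3p$, although there it is imposed only at sampling instants and feedback is allowed.

For a horizon $T$, the information matrix of the whole record is
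$$\Sigma=\int_0^T\varphi_t\varphi_t^{\mathrm T}dt,$$
which we assume to be nonzero.

## 3 Compressed LS Algorithm and Its Efficiency

Let $0=t_0<t_1<\cdots$ be deterministic sampling instants and $\delta_k=t_{k+1}-t_k$. In closed form, the algorithm of [5] is as follows.

**Algorithm 1** Choose $D\in\mathbb R^{d\times m}$, $\xi_0\in\mathbb R^d$, $P_0>0$ and $C\ge0$.

*Step 1 (Compression).* Set $\phi_t=D\varphi_t$.

*Step 2 (Estimation).* Set
$$P_n^{-1}=P_0^{-1}+\sum_{k<n}\delta_k^2\phi_{t_k}\phi_{t_k}^{\mathrm T},\qquad \xi_n=P_n\Big(P_0^{-1}\xi_0+\sum_{k<n}\delta_k\phi_{t_k}(o_{t_{k+1}}-o_{t_k})\Big).\tag{3}$$

*Step 3 (Reconstruction).* Let $\theta_n$ minimize $\|x\|_1$ subject to $\|Dx-\xi_n\|\le C$.

A *$d$-dimensional linear statistic* is a vector $\zeta=\int_0^T\psi_t\,do_t$ with deterministic $\psi\in L^2([0,T];\mathbb R^d)$. By (3), $\xi_n$ is an invertible affine function of such a statistic, with $T=t_n$ and $\psi_t=\delta_k\phi_{t_k}$ on $[t_k,t_{k+1})$.

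Let $\Pi$ be the orthogonal projection in $L^2[0,T]$ onto the span of the components of $\psi$. After these components are orthonormalized, $\zeta$ has a law $N(B\theta,I)$. Its Fisher information $J=B^{\mathrm T}B$ satisfies
$$x^{\mathrm T}Jx=\|\Pi(x^{\mathrm T}\varphi)\|_{L^2}^2,\qquad 0\le J\le\Sigma,\qquad\operatorname{rank}J\le d.\tag{4}$$

**Definition 3.1** The *efficiency* of $\zeta$ is $\mathcal E=m\,\alpha_p(J)/\operatorname{tr}\Sigma$.

**Remark 3.2** We always have $\mathcal E\le1$, with equality when $J=\Sigma$ is a multiple of $I$. Let $x$ attain $\alpha_p(J)>0$. In the submodel $\theta=ux$, $u\in\mathbb R$, observing $\zeta$ is equivalent to observing $u$ in Gaussian noise of variance $1/\alpha_p(J)$. Thus every estimator $\widehat\theta(\zeta)$ satisfies
$$\sup_{u}\mathbb E\big(x^{\mathrm T}(\widehat\theta-\theta)\big)^2\ge\frac1{\mathcal E}\cdot\frac m{\operatorname{tr}\Sigma},$$
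even if it knows the regressors and the support. Conversely, generalized LS on a known support has at most this variance in every unit direction. So $1/\mathcal E$ is the worst-case inflation of variance relative to an uncompressed white experiment with the same energy.

**Assumption 3.3** (Balanced excitation) For a constant $\kappa$, we have $\Sigma\le\kappa\,\dfrac md\operatorname{diag}(\Sigma)$.

**Remark 3.4** This assumption holds when the compression is lossless and the compressed regressors are well conditioned. Indeed, suppose that $D$ has orthonormal rows whose span contains the regressors, and that $D\Sigma D^{\mathrm T}$ has condition number $\kappa_0$. Then $\lambda_{\max}(\Sigma)\le\kappa_0\operatorname{tr}\Sigma/d$. If $\mathcal E\ge\rho$, then $\Sigma_{jj}\ge\rho\operatorname{tr}\Sigma/m$ for all $j$, so one can take $\kappa=\kappa_0/\rho$. White regressors also satisfy the assumption, with $\kappa=1$ for every $d\le m$.

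We denote by $d^*(m,p,\rho,\kappa)$ the least $d$ for which some $3p$-sparse regressors satisfy Assumption 3.3 and admit a $d$-dimensional linear statistic with $\mathcal E\ge\rho$.

## 4 Lower Bounds on the Compressed Dimension

In this section $\mathcal E\ge\rho>0$, so all $\Sigma_{jj}$ are positive. Put
$$R=\frac md,\qquad W=\operatorname{diag}(\Sigma)^{-1/2},\qquad\overline\Sigma=W\Sigma W,\qquad\overline J=WJW .$$
The correlation matrix $\overline\Sigma$ has unit diagonal. Sparsity of the regressors enters through one estimate. For $x$ with nonnegative entries, the Cauchy–Schwarz inequality gives
$$x^{\mathrm T}|\overline\Sigma|x\le\int_0^T\Big(\sum_j|(W\varphi_t)_j|x_j\Big)^2dt\le s\|x\|^2.$$
Therefore
$$\lambda_{\max}(\overline\Sigma)\le\||\overline\Sigma|\|\le s.\tag{5}$$

All our lower bounds follow from the next theorem.

**Theorem 4.1** *Suppose that $\mathcal E\ge\rho>0$ and $\Lambda\ge\lambda_{\max}(\overline\Sigma)$. There is a probability measure $\nu$ on $[0,\Lambda]$, with $\int\lambda\,d\nu\le R$, that has the following property. Let $f(\lambda)=1+\sum_{i\ge1}f_i\lambda^i$ be a polynomial with $1-f(\lambda)\le a\lambda$ on $[0,\Lambda]$, and let $L_f=\sum_{i\ge1}|f_i|s^i$. Then, for every $z\ge L_f^2/(p-1)$,*
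$$\rho(1+z-2a)\le\frac1R\int\lambda\big(f(\lambda)^2+z\big)\,d\nu(\lambda).\tag{6}$$

*Proof* By (4), we can write $\overline J=\overline\Sigma^{1/2}Q\overline\Sigma^{1/2}$ with $0\le Q\le I$ and $\operatorname{rank}Q\le d$. Let $u_i$ be an orthonormal eigenbasis of $\overline\Sigma$, with eigenvalues $\lambda_i$. Let $\nu$ put mass $u_i^{\mathrm T}Qu_i/d$ at $\lambda_i$ for each $i$. These masses sum to at most one, and we put the remainder at $0$. For every polynomial $h$,
$$\operatorname{tr}\big(\overline Jh(\overline\Sigma)\big)=d\int\lambda h(\lambda)\,d\nu.\tag{7}$$
In particular, $\int\lambda\,d\nu=\operatorname{tr}\overline J/d\le R$.

Set $\Omega=(\rho\operatorname{tr}\Sigma/m)W^2$ and $H=\overline J-\Omega$. Since $W$ is diagonal and $\mathcal E\ge\rho$, we have $\alpha_p(H)\ge0$, and hence $\operatorname{tr}H\ge0$. The inequality between the arithmetic and harmonic means gives $\operatorname{tr}\Omega\ge\rho m$.

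Apply Lemma 2.1 with $Y=I-f(\overline\Sigma)$. Entrywise, $|Y|$ is at most $\sum_i|f_i||\overline\Sigma|^i$. By (5), the last term of (1) is therefore at most $z\|b\|^2=z\operatorname{tr}H$. The third term is at most $\operatorname{tr}(Y\overline JY)$, because $H\le\overline J$ and $\overline J\ge0$. Substituting $H=\overline J-\Omega$ and rearranging, we obtain
$$\operatorname{tr}\big(\Omega((1+z)I-2Y)\big)\le\operatorname{tr}\big(\overline J(f(\overline\Sigma)^2+zI)\big).$$
Since $Y\le a\overline\Sigma$, we have $Y_{jj}\le a$. If $1+z-2a\ge0$, the left side is thus at least $(1+z-2a)\rho m$, and (7) gives (6). Otherwise (6) is trivial. ∎

A polynomial of degree one gives the sharp bound.

**Theorem 4.2** *Let Assumption 3.3 hold with $\kappa>1$. If $\mathcal E\ge\rho$ and $\kappa/(\kappa+2)\le\rho<1$, then*
$$\frac md\le\max\Big\{\frac2{3\rho-1},\ \ 2+\frac{1-\rho}{\sqrt\rho}\cdot\frac s{\sqrt{p-1}}\Big\}.\tag{8}$$

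*Proof* Note that $\rho>1/3$ and $\kappa\le2\rho/(1-\rho)$. In Theorem 4.1 take $\Lambda=\kappa R$, $a=(1-\rho)/R$, $f(\lambda)=1-a\lambda$ and
$$z=\max\Big\{\frac{(1-\rho)^2s^2}{R^2(p-1)},\ \rho(2-3\rho)\Big\}.\tag{9}$$
With $u=\lambda/R$, the right side of (6) is $\int G(u)\,d\nu$, where $G(u)=u\big((1-(1-\rho)u)^2+z\big)$. Expanding this cubic at $u=1$ gives
$$G(u)=\rho^2+z+\big(z-\rho(2-3\rho)\big)(u-1)+(1-\rho)^2(u-1)^2\Big(u-\frac{2\rho}{1-\rho}\Big).$$
The last term is nonpositive on $[0,\kappa]$. The linear term has a nonpositive integral, by (9) and $\int u\,d\nu\le1$. Hence (6) yields
$$\rho\Big(1+z-\frac{2(1-\rho)}R\Big)\le\rho^2+z,\qquad\text{that is,}\qquad z\ge\rho\Big(1-\frac2R\Big).$$
If the maximum in (9) is its second entry, this says that $R\le2/(3\rho-1)$. Otherwise it says that $R(R-2)\le(1-\rho)^2s^2/(\rho(p-1))$. Both cases imply (8). ∎

Polynomials of higher degree give bounds for arbitrary excitation and arbitrary efficiency.

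**Theorem 4.3** *Suppose that $\mathcal E\ge\rho>0$ and $\lambda_{\max}(\overline\Sigma)\le\Lambda\le s$. For every integer $r\ge1$,*
$$\rho\le\frac{d\Lambda}{m(2r+1)^2}+\frac{(6s/\Lambda)^{2r}}{p-1}+\frac{3r^2}\Lambda.\tag{10}$$
*Consequently, the following statements hold for $s=3p$, fixed $\rho$ and $p\to\infty$.*

1) *Without Assumption 3.3, $d\ge(\rho-o(1))\,m(\log p)^2/(12p)$.*

2) *Under Assumption 3.3, with fixed $\kappa$ and $r$ such that $\kappa<(2r+1)^2\rho$, we have $m/d=O(p^{1-1/(2r)})$.*

*Proof* For $\lambda=\Lambda\sin^2\omega$, define
$$f(\lambda)=\frac{\sin((2r+1)\omega)}{(2r+1)\sin\omega}=\frac1{2r+1}\sum_{i=-r}^r\mathsf T_{|i|}\Big(1-\frac{2\lambda}\Lambda\Big),$$
where $\mathsf T_i$ is the Chebyshev polynomial. Then $f(0)=1$ and $\lambda f(\lambda)^2\le\Lambda/(2r+1)^2$ on $[0,\Lambda]$. Since $1-\cos(2i\omega)\le2i^2\sin^2\omega$, we can take $a=2r(r+1)/(3\Lambda)$, so that $2a\le3r^2/\Lambda$.

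The polynomial $f$ has degree $r$ and $r$ positive roots, so its coefficients alternate in sign. Therefore
$$L_f\le f(-s)\le\mathsf T_r(1+2s/\Lambda)\le(6s/\Lambda)^r.$$
Inserting $z=(6s/\Lambda)^{2r}/(p-1)$ in (6), and using $\int\lambda\,d\nu\le R$ and $\rho\le1$, proves (10).

For 1), take $\Lambda=s$, which is allowed by (5), and $r=\lfloor(\log p)/4\rfloor$. Since $36^r\le p^{0.9}$, the last two terms of (10) tend to zero.

For 2), take $\Lambda=\min\{s,\kappa m/d\}$. The last two terms of (10) then sum to at least $\rho-\kappa/(2r+1)^2>0$, which forces $\Lambda=O(p^{1-1/(2r)})$. For large $p$ this gives $\Lambda<s$, and hence $\Lambda=\kappa m/d$. ∎

**Remark 4.4** Part 1) shows that the dimension of order $p\log(m/p)$ suggested by the RIP has vanishing efficiency when $p\to\infty$ and $m\ge p^2$. This holds for all regressors of Section 2.2 with $s=3p$, and no change to Step 3 can repair it.

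## 5 An Example Attaining the Bound

The regressors of the example run through the rows of a sparse matrix $A$. The *graph of $A$* joins row $a$ to column $j$ when $A_{aj}\ne0$. If its girth is at least $14$, then distinct nonbacktracking walks of length $6$ from one vertex have distinct endpoints.

**Lemma 5.1** *Suppose that each column of $A$ has exactly $c$ nonzero entries, all equal to $\pm c^{-1/2}$, and that the graph of $A$ has girth at least $14$. Put $g=\lfloor p^{1/3}\rfloor+1$, $\tau=\sqrt{p+g}/c$ and $\varepsilon=(g\sqrt p)^{1/2}/c$. Then*
$$\sqrt{\alpha_p(A^{\mathrm T}A)}\ge\sqrt{1+\frac{\tau^2}4}-\frac\tau2-\frac gc-2\varepsilon.\tag{11}$$

*Proof* Fix a set $S$ of at most $p$ columns. Every nonempty $S'\subseteq S$ contains a column that shares at most $g$ of its rows with other columns of $S'$. Otherwise there would be at least $g^3>p$ nonbacktracking walks of length $6$ from one column, all ending in $S'$. Removing such columns successively and reversing the order, we order $S$ so that each column shares at most $g$ rows with earlier columns.

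For a row that meets $S$, call its first column in $S$ its *head*. Each $h\in S$ is the head of $c_h\in[c-g,c]$ rows. Define a matrix $N$ indexed by $S$ as follows. If $j\ne h$ lies in a row $a$ with head $h$, let $N_{hj}=cA_{ah}A_{aj}\in\{\pm1\}$. By the girth, there is at most one such row. Set all other entries to zero. Then $N$ is strictly triangular and has at most $g$ nonzero entries per column.

For $x$ supported on $S$,
$$\sum_{a:\ \mathrm{head}(a)=h}A_{ah}(Ax)_a=\frac{c_hx_h+(Nx)_h}c .$$
Apply the Cauchy–Schwarz inequality and sum over $h$. With $K=N/c$, this gives
$$\|Ax\|\ge\|(I+K)x\|-\frac gc\|x\|.\tag{12}$$

Next consider the graph on $S$ with an edge $\{h,j\}$ whenever $N_{hj}\ne0$. We claim that it has no $4$-cycle. Such a cycle would give a closed walk of length $8$ in the graph of $A$ that visits four columns once each. By the girth, the edges of this walk form a tree, so the walk enters and leaves each of these columns through the same row. All four edges of the cycle then come from one row. But the edges from one row form a star, which is a contradiction.

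Thus two distinct vertices have at most one common neighbor. The off-diagonal entries of $N^{\mathrm T}N$ therefore lie in $\{0,\pm1\}$, and its diagonal entries are at most $g$. The entries of $N^2$ also lie in $\{0,\pm1\}$, with at most $g^2$ nonzero entries per column. Gershgorin's theorem and the Frobenius norm give, respectively,
$$\|K\|\le\tau,\qquad\|K^2\|\le\varepsilon^2.$$

Let $Q$ project onto the span of the left singular vectors of $K$ with singular values above $\varepsilon$. Then $\|(I-Q)K\|\le\varepsilon$. Also $Q=KX$ for some $X$ with $\|X\|\le1/\varepsilon$, so $\|KQ\|\le\varepsilon$. Hence $K_0=QK(I-Q)$ satisfies $\|K-K_0\|\le2\varepsilon$ and $K_0^2=0$. Writing $I-K_0$ in blocks along the range and kernel of $Q$, we find
$$\|(I+K_0)^{-1}\|=\|I-K_0\|\le\left\|\begin{pmatrix}1&\tau\\0&1\end{pmatrix}\right\|=\Big(\sqrt{1+\frac{\tau^2}4}-\frac\tau2\Big)^{-1}.$$
Together with (12), this proves (11). ∎

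We now construct the example. Fix $\rho\in(0,1)$, let $p$ be large, and let $s=3p$ and $m\ge p^{10}$. Terms $o(1)$ refer to $p\to\infty$ and are uniform in $m$. Choose a prime power $q\in[s,2s)$ and put
$$c=\Big\lceil\Big(1+\frac1{\log p}\Big)\frac{\sqrt{\rho p}}{1-\rho}\Big\rceil\le s.$$

*The graph.* Following [17], restrict the first coordinate in Lemma 2.3 to $s$ values on one side (the columns) and to $c$ values on the other side (the rows). This gives $cq^8$ rows and $s$ classes of $q^8$ columns. Each column has degree $c$, and each row has one neighbor in each class.

Take $n_0=\lceil m/(sq^8)\rceil$ disjoint copies, and note that $n_0\to\infty$. There are fewer than $sq^8$ surplus columns. Delete them, using at most $\lceil s/n_0\rceil$ classes in each copy. There remain $m$ columns of degree $c$ and $d$ rows with degrees between $(1-o(1))s$ and $s$, where
$$d=n_0cq^8=(1+o(1))\frac{cm}s=(1+o(1))\frac{\sqrt\rho}{3(1-\rho)}\cdot\frac m{\sqrt p}.\tag{13}$$

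*The signs.* Give the edges independent symmetric values $\pm c^{-1/2}$, and call the resulting matrix $A$. Its columns are independent unit vectors, and $\mathbb EAA^{\mathrm T}$ is diagonal with entries $(1-o(1))s/c$, which are of order $\sqrt p$. Apply Lemma 2.2 to each copy separately, with deviation $p^{-1/5}$ and dimension $cq^8=O(p^9)$. It shows that the signs can be fixed so that
$$\text{all eigenvalues of }AA^{\mathrm T}\text{ equal }(1+o(1))\,m/d.\tag{14}$$

The function $\sqrt{1+\tau^2/4}-\tau/2$ has a negative derivative and equals $\sqrt\rho$ at $\tau=(1-\rho)/\sqrt\rho$. Our choice of $c$ makes the $\tau$ of Lemma 5.1 smaller than this value by an amount of order $1/\log p$. The error terms in (11) are $O(p^{-1/12})$. Hence, for large $p$,
$$\alpha_p(A^{\mathrm T}A)\ge\rho+1/p.\tag{15}$$

*The regressors.* Let $A_0^{\mathrm T},\dots,A_{d-1}^{\mathrm T}$ be the rows of $A$, and define
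$$\varphi_t=|\sin\pi t|\,A_{\lfloor t\rfloor\bmod d},\qquad D=(AA^{\mathrm T})^{-1/2}A.\tag{16}$$
Then $\varphi$ is Lipschitz, has period $d$, and is $3p$-sparse at all times. Moreover, $DD^{\mathrm T}=I$ and $D^{\mathrm T}D\varphi_t=\varphi_t$.

**Theorem 5.2** *Fix $\kappa>1$ and $\rho\in[\kappa/(\kappa+2),1)$. As $p\to\infty$, uniformly in $m\ge p^{10}$,*
$$d^*(m,p,\rho,\kappa)=(1+o(1))\frac{\sqrt\rho}{3(1-\rho)}\cdot\frac m{\sqrt p}.\tag{17}$$
*This dimension is attained asymptotically by the estimate $\xi_n$ of Algorithm 1 on the example (16), with $\delta_k=1/p$ and $t_n$ any positive multiple of $d$.*

*Proof* The lower bound is Theorem 4.2. For the example, with $T=t_n$, we have $\Sigma=\frac T{2d}A^{\mathrm T}A$. The columns of $A$ are unit vectors, so (14) gives Assumption 3.3 for large $p$.

Let $\widehat\varphi_t=\varphi_{t_k}$ on $[t_k,t_{k+1})$. Since $\widehat\varphi=D^{\mathrm T}D\widehat\varphi$ and the sampling intervals are equal, the components of $\widehat\varphi$ lie in the range of $\Pi$. No sampling interval has an integer in its interior. Thus (4) gives
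$$x^{\mathrm T}(\Sigma-J)x\le\|x^{\mathrm T}(\varphi-\widehat\varphi)\|_{L^2}^2\le\frac{\pi^2}{p^2}\cdot\frac Td\|Ax\|^2=\frac{2\pi^2}{p^2}x^{\mathrm T}\Sigma x.$$
By (15), $\mathcal E\ge(1-2\pi^2/p^2)(\rho+1/p)\ge\rho$ for large $p$. Now (13) proves (17). ∎

With decreasing sampling intervals, the same example has no residual error.

**Theorem 5.3** *Fix $\rho\in(0,1)$, a sufficiently large $p$ and $m\ge p^{10}$. Let $\delta_k$ be nonincreasing, with $v_n=\sum_{k<n}\delta_k^2\to\infty$ and $\sum_k\delta_k^4<\infty$. For the example (16) and every $p$-sparse $\theta$, Algorithm 1 with $C=0$ satisfies*
$$\|\theta_n-\theta\|^2=O(1/v_n)\quad\text{a.s.},\qquad n\to\infty .$$

*Proof* The Cauchy–Schwarz inequality gives $\sum_{k<n}\delta_k^3=O(\sqrt{v_n})$. The Lipschitz periodic function $\phi_t\phi_t^{\mathrm T}$ has mean $G_0=AA^{\mathrm T}/(2d)>0$. Hence $F(t)=\int_0^t(\phi_u\phi_u^{\mathrm T}-G_0)\,du$ is bounded, and
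$$\delta_k^2(\phi_{t_k}\phi_{t_k}^{\mathrm T}-G_0)=\delta_k\big(F(t_{k+1})-F(t_k)\big)+O(\delta_k^3).$$
Since $\delta_k$ is monotone, summation by parts yields
$$P_n^{-1}=v_nG_0+O(\sqrt{v_n}).\tag{18}$$

By (16), $\varphi_t^{\mathrm T}\theta=\phi_t^{\mathrm T}D\theta$ exactly. So (2) and (3) give
$$P_n^{-1}(\xi_n-D\theta)=O(\sqrt{v_n})+\sum_{k<n}\delta_k\phi_{t_k}(n_{t_{k+1}}-n_{t_k}).$$
The summands are independent and centered, with variances $O(\delta_k^3)$. Also
$$\sum_k\frac{\delta_k^3}{v_{k+1}}\le\Big(\sum_k\delta_k^4\Big)^{1/2}\Big(\sum_k\frac{\delta_k^2}{v_{k+1}^2}\Big)^{1/2}<\infty .$$
By Kolmogorov's convergence criterion and Kronecker's lemma, the noise sum is $o(\sqrt{v_n})$ a.s. With (18), we obtain $\|\xi_n-D\theta\|=O(v_n^{-1/2})$ a.s.

It remains to analyze Step 3. Let $h\in\ker D=\ker A$. If row $a$ contains column $j$, then $|h_j|$ is at most the sum of $|h_i|$ over the other columns $i$ of that row. Average this inequality over the $c$ rows of $j$. Repeat the argument twice, each time using the $c-1$ rows other than the one just traversed. The resulting walks of length $6$ have distinct endpoints, so
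$$|h_j|\le\frac{\|h\|_1}{c(c-1)^2}\le\frac{\|h\|_1}{4p}$$
for large $p$. Since $\theta$ is $p$-sparse, it follows that
$$\|\theta+h\|_1\ge\|\theta\|_1+\tfrac12\|h\|_1.\tag{19}$$

Put $w=D^{\mathrm T}(\xi_n-D\theta)$ and $h=\theta_n-\theta-w\in\ker D$. The vector $\theta+w$ is feasible in Step 3, so $\|\theta+h\|_1\le\|\theta\|_1+2\|w\|_1$. By (19), $\|h\|_1\le4\|w\|_1$. Therefore $\|\theta_n-\theta\|\le5\sqrt m\,\|\xi_n-D\theta\|$, which completes the proof. ∎

**Remark 5.4** By (14) and (18), the example satisfies the compressed excitation condition of [5, Assumption 3.6]. The ratio in that condition tends to $\operatorname{tr}G_0/\lambda_{\min}(G_0)=(1+o(1))d$, and no regressors can have a limit below $d$. The example is therefore also asymptotically optimal for that condition.

**Remark 5.5** The orthonormal rows in (16) are necessary for the compressed estimate to converge to $D\theta$. For deterministic regressors, $\xi_n$ is affine in $\theta$, with linear part
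$$M_n=P_n\sum_{k<n}\delta_k\phi_{t_k}\int_{t_k}^{t_{k+1}}\varphi_u^{\mathrm T}du.$$
Suppose, as in [5], that $\phi$ is Lipschitz, $\sum_k\delta_k^4<\infty$ and $P_n\to0$. Then $M_nD^{\mathrm T}=I-P_nP_0^{-1}+O(\|P_n\|^{1/2})\to I$. If $\xi_n\to D\theta$ for all $p$-sparse $\theta$, then $M_n\to D$, and so $DD^{\mathrm T}=I$. If $D$ also has restricted isometry constant $\gamma$, it follows that $d=\operatorname{tr}(D^{\mathrm T}D)\ge(1-\gamma)m$.

## 6 Concluding Remarks

For open-loop $3p$-sparse regressors with balanced excitation, formula (17) gives the smallest dimension at which compressed LS keeps efficiency $\rho\ge\kappa/(\kappa+2)$, provided that $p\to\infty$ and $m\ge p^{10}$. For instance, efficiency $0.9$ costs about $3.16\,m/\sqrt p$ dimensions for every $\kappa\in(1,18]$. At this dimension, the algorithm of [5] is also strongly consistent on the example under decreasing sampling intervals.

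The main open problem is to remove Assumption 3.3. Without it, our results place the optimal dimension between the orders $m(\log p)^2/p$ and $m/\sqrt p$. The condition $m\ge p^{10}$ is used only in the example and has not been optimized. Regressors generated by feedback need a different argument, since the compressed estimate is then no longer a Gaussian linear statistic.
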